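# The Measurement Cost of Intervention in Power Control Games With Bounded Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intervention device can induce selfish users to adopt a target power profile, but the designer must first learn enough about the channel to choose the target. Xiao, Park, and van der Schaar estimate all cross gains among $N$ users by $N^2$ bisections. We determine how far this cost can be reduced. We assume myopic best responses, known maximum powers, and normalized interference plus noise in a known range $[1,\Gamma]$. For fixed $\Gamma\ge4$, large $N$, and small $\varepsilon$,
$$\Theta\left(N\log\binom{N+\lceil 1/\varepsilon\rceil}{N}\right)$$
one-bit measurements, each concerning one user, are necessary and sufficient to find, with probability $0.9$, a target within $\varepsilon$ per user of the proportionally fair optimum. This is $\Theta(N\log N)$ at fixed accuracy. The upper bound uses first-order intervention rules and one receiver, and it depends polylogarithmically on $\Gamma$. The lower bound holds even if users truthfully answer arbitrary binary questions about their incoming gains. For the sum rate, with known direct gains and $\varepsilon\ge N^{-1/2}$, the same formula holds with $1/\varepsilon^2$ in place of $1/\varepsilon$. Finally, proportional fairness at small constant accuracy requires $\Omega(N)$ best-response steps, even with arbitrary rules and perfect monitoring.

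## I. Introduction

A good power allocation in a wireless network depends on who interferes with whom. With $N$ links there are $N(N-1)$ cross gains, and each receiver experiences only those that lead into it. The right power for a transmitter depends on the gains that lead out of it. Information must therefore be collected from the receivers, and selfish users have no reason to supply it.

Distributed algorithms for cooperative users avoid central estimation by relying on additional knowledge or structure. Interference pricing [2] assumes that transmitters know their outgoing gains, and the load-spillage method [3] uses the structure of a cellular uplink. Other schemes use one-bit messages to improve a distributed allocation [4], or exchange channel gains by encoding them in power levels [5].

Xiao, Park, and van der Schaar [1] showed that the designer can do without reports. Their intervention device threatens to transmit interference when users depart from a target. A user's response to the threat reveals whether its interference exceeds a chosen threshold. The procedure in [1, Sec. V] runs $N^2$ bisections of this kind at $N$ receiver locations and recovers every normalized cross gain. The target, however, consists of only $N$ numbers.

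In this paper, we ask how many measurements are needed to find a nearly optimal target. We assume myopic users, known maximum powers, and a fixed range of interference plus noise, and we consider large $N$ and small loss $\varepsilon$ per user. For proportional fairness, we determine the answer up to a constant factor. It grows from $N\log N$ at constant $\varepsilon$, through $N^2$ at $\varepsilon=1/N$, to $N^2\log(1/\varepsilon)$ at $\varepsilon\le N^{-2}$. Thus the quadratic cost is avoidable precisely when the permitted total loss $\varepsilon N$ tends to infinity. Truthful receivers could save only a constant factor. For the sum rate with known direct gains, we obtain a different tight answer when $\varepsilon\ge N^{-1/2}$. We know of no earlier bounds on feedback for these problems that are tight in both $N$ and $\varepsilon$.

The proofs build on several existing ideas. Proportionally fair power control is a constrained matrix scaling problem, and our algorithm is a sampled version of the box-constrained Newton method for scaling [6], [7]. The closest work is [8], which runs that method with approximate derivatives and proves lower bounds in a quantum entry-query model. We remove the logarithmic losses of sampling by the offset symmetrization of [9]. We obtain samples from threshold measurements by binary merging, whose cost is classical [10]. The lower bounds start from the standard rectangle property of communication protocols [11].

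Section II gives the model, and Section III defines the protocols. Section IV states the bounds, Section V discusses implementation, and Section VI concludes. The proofs are in the appendices.

## II. Model of Power Control With Intervention

We use the model of [1] with $N\ge2$. User $j$ transmits at power $z_jP_j$, where $z_j\in[0,1]$. The intervention device, indexed by $0$, transmits at power $p_0\in[0,P_0]$. Let $h_{ij}$ be the gain from transmitter $j$ to receiver $i$, with $h_{ii},h_{i0},h_{0i}>0$, and let $n_i$ be the noise power. Define
$$\beta_i=\frac{h_{ii}P_i}{h_{i0}},\qquad g_{i0}=\frac{n_i}{h_{i0}},\qquad g_{ii}=0,\qquad g_{ij}=\frac{h_{ij}P_j}{h_{i0}}\quad(j\ne 0,i).$$
The signal-to-interference-and-noise ratio (SINR) of user $i$ is
$$\gamma_i(p_0,z)=\frac{\beta_iz_i}{p_0+b_i(z)},\qquad b_i(z)=g_{i0}+\sum_{j=1}^Ng_{ij}z_j .$$
We call $(g_{ij})_j$ the *row* of user $i$. The designer knows $N$, the maximum powers, and a number $\Gamma\ge4$ such that
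$$g_{i0}\ge1,\qquad b_i(\mathbf 1)\le\Gamma\qquad\text{for all }i. \tag{1}$$
We also take $P_0\ge1$. The lower bounds on $g_{i0}$ and $P_0$ amount to a choice of the unit of power.

An intervention rule sets $p_0$ as a function of the power profile. The first-order rule with target $z$ and rates $a_j\ge0$ is
$$f(y)=\min\Big\{P_0,\ \sum_ja_j|y_j-z_j|\Big\}.$$
The users follow the adjustment process of [1], starting from $\mathbf 1$. In each *step*, the designer announces a rule, and every user maximizes its SINR against the others' previous powers. Ties are broken by a fixed convention. As in [1], users do not try to influence later rules.

## III. Design of Estimation Protocols

### A. Design Criteria

We consider two welfare functions that appear in [1], proportional fairness and the sum rate:
$$U_{\rm PF}(z)=\sum_i\ln\gamma_i(0,z),\qquad U_{\rm SR}(z)=\sum_i\ln\big(1+\gamma_i(0,z)\big).$$
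The *loss* of a profile is $L(z)=\max U-U(z)$.

**Definition 1.** A randomized protocol has *accuracy* $\varepsilon$ if, for every network satisfying (1), its output satisfies $L(z)\le\varepsilon N$ with probability at least $0.9$. Its cost is measured in the worst case.

For $U_{\rm PF}$, this means that the geometric mean of the SINRs is at least $e^{-\varepsilon}$ times the optimum. Best responses do not depend on the direct gains $\beta_i$, so intervention cannot reveal them. The loss under $U_{\rm PF}$ does not depend on them either. For $U_{\rm SR}$, we assume that they are given.

### B. Classes of Protocols

**Definition 2.** A *test* $(i,z,\theta)$ compares $b_i(z)$ with $\theta$ and returns one bit. A *feedback protocol* repeatedly selects a user and an arbitrary measurable binary function of that user's row, and receives the true value. Selections may be adaptive and randomized.

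The bisections in [1] consist of tests, and any protocol built from tests is a feedback protocol. Put $\eta=1/(24N\Gamma)$ and $\mathcal Z=[1-3\eta,1-\eta]^N$.

**Lemma 1.** Any adaptive sequence of tests at profiles in $\mathcal Z$ can be carried out with first-order rules, using two steps per test. Each outcome can be read from the aggregate receive power at one location.

*Proof:* See Appendix A.

Our protocols use tests to sample interferers. For $w\in(0,1]^N$, put $w_0=1$ and define a distribution $\pi_i(w)$ on $\{0,\dots,N\}$ by
$$\pi_{ij}(w)=g_{ij}w_j/b_i(w).$$
A *batch of size $k$ at $w$* consists of $k$ draws from each $\pi_i(w)$, all independent. For real $k>0$, let
$$\Psi(k)=\min\{N,k\}\big(1+|\ln(N/k)|\big).$$
The function $\Psi(k)$ is increasing, and $\Psi(k)/k$ is decreasing. For integers $k\ge1$, we have $\Psi(k)=\Theta\big(\log\binom{N+k}{N}\big)$.

**Lemma 2.** For $\delta\in(0,1)$, the designer can produce an array that equals a batch of size $k$ at $w$ with probability at least $1-\delta$. This takes $O(\Psi(k)+\log(N\Gamma k/\delta))$ tests per user, all at profiles in $\mathcal Z$.

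*Proof:* See Appendix A.

## IV. Analysis of the Measurement Cost

In the theorems, $N_0$ is a sufficiently large absolute constant and $\varepsilon_0>0$ is a sufficiently small one. All constants implicit in $O$ and $\Omega$ are absolute unless we say that a parameter is fixed.

### A. Proportional Fairness

Algorithm 1 works with logarithmic powers $x=\ln z$. It first finds a box whose width does not depend on $N$ or $\varepsilon$. It then takes Newton steps in that box, using batches of increasing size.

> **Algorithm 1: Finding a proportionally fair target.**
>
> Set $D=\ln(4\Gamma)$, $\tau=1/(192D)$, and $\delta_t=D(1-\tau)^t$.
>
> 1. Take a batch of size $k=\lceil80/\varepsilon\rceil$ at $\mathbf 1$. Let $\hat q_j$ be the number of draws equal to $j$, divided by $k$. Put $\hat m_j=\max\{1,\hat q_j\}$.
> 2. Let $X$ be the box defined by $1/(2\Gamma\hat m_j)\le e^{x_j}\le\min\{1,2/\hat m_j\}$ for all $j$. Start $x$ at its lowest corner.
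> 3. For $t=0,1,\dots$, while $\delta_t>\varepsilon/40$:
>    - Take a batch of size $2k_t$ at $e^x$, where $k_t=\lceil3/(\tau\delta_t)\rceil$. Pair consecutive draws of each user, obtaining pairs $(J_r,J'_r)$ for $r=1,\dots,Nk_t$.
>    - With the convention $\Delta_0=0$, add to $x$ a minimizer of
>    $$\frac1{k_t}\sum_r\Big[\Delta_{J_r}+3(\Delta_{J_r}-\Delta_{J'_r})^2\Big]-\sum_{j=1}^N\Delta_j$$
>    subject to $\|\Delta\|_\infty\le1/4$ and $x+\Delta\in X$.
> 4. Output $z=e^x$.

**Theorem 1.** For every $N\ge2$, $\Gamma\ge4$, and $\varepsilon\in(0,1)$, accuracy $\varepsilon$ for $U_{\rm PF}$ can be achieved with first-order rules, one receiver, and
$$O\big(N\,\Psi(1/\varepsilon)\log^3\Gamma\big)$$
tests. The same bound holds for the number of steps and for the number of real numbers broadcast.

*Proof:* See Appendix B.

For fixed $\Gamma$, the designer sees only $O(1/\varepsilon)$ random interferers of each user. It can therefore find a good target without estimating most of the gains. The next theorem shows that the dependence on $N$ and $\varepsilon$ is optimal.

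**Theorem 2.** For $N\ge N_0$, $\Gamma\ge4$, and $0<\varepsilon\le\varepsilon_0$, every feedback protocol with accuracy $\varepsilon$ for $U_{\rm PF}$ receives $\Omega(N\,\Psi(1/\varepsilon))$ bits.

*Proof:* See Appendix C.

A feedback protocol may rely on truthful users who know their rows exactly. Theorems 1 and 2 show that such cooperation saves at most a factor $O(\log^3\Gamma)$ over observing selfish users.

### B. Sum Rate

**Theorem 3.** Suppose that the direct gains are known and $\Gamma\ge4$.

(a) For $N\ge2$ and $\varepsilon\in(0,1)$, accuracy $\varepsilon$ for $U_{\rm SR}$ can be achieved with $O(N\,\Psi(\Gamma^2/\varepsilon^2))$ tests at profiles in $\mathcal Z$, with no limit on computation.

(b) For $N\ge N_0$ and $N^{-1/2}\le\varepsilon\le\varepsilon_0$, there are direct gains for which every feedback protocol with accuracy $\varepsilon$ for $U_{\rm SR}$ receives $\Omega(N\,\Psi(1/\varepsilon^2))$ bits.

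*Proof:* See Appendix D.

For fixed $\Gamma$, the two bounds agree in the range of part (b). The change of exponent has a simple explanation. A batch of size $k$ estimates the harm caused by a transmitter to within about $k^{-1/2}$. Under proportional fairness, the loss is quadratic in this error. Under the sum rate, the error can reverse a decision about which link to switch off, and the loss is linear.

### C. Stronger Monitoring and Arbitrary Rules

A device that observes every transmit power can probe all users at once. At fixed accuracy and fixed $\Gamma$, one might hope to compress the $O(N\log N)$ tests of Theorem 1 into $O(\log N)$ steps. This is impossible.

**Theorem 4.** Let $N\ge N_0$ and $\Gamma\ge4$. Allow any power budget, any rules under which best responses exist, and exact observation of all transmit powers. Accuracy $\varepsilon_0$ for $U_{\rm PF}$ still requires at least $N/10$ steps.

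*Proof:* See Appendix E.

## V. Implementation Issues

Table I compares the costs. The first line is the procedure of [1], whose bisection tolerance is denoted by $\varepsilon'$.

**Table I. Number of tests for fixed $\Gamma$, large $N$, and $\varepsilon\le\varepsilon_0$.**

| Task | Range | Tests |
|---|---|---|
| Estimating all gains [1] | tolerance $\varepsilon'$ | about $N^2\log_2(1/\varepsilon')$ |
| Proportional fairness | $\varepsilon\ge1/N$ | $\Theta(N\varepsilon^{-1}\log(2N\varepsilon))$ |
| Proportional fairness | $\varepsilon\le1/N$ | $\Theta(N^2\log(2/(N\varepsilon)))$ |
| Sum rate, known direct gains | $\varepsilon\ge N^{-1/2}$ | $\Theta(N\varepsilon^{-2}\log(2N\varepsilon^2))$ |

These counts cover the choice of the target and exclude steering the users to it. By [1, Theorem 1], a positive target $z$ is an equilibrium under a first-order rule if $a_i\ge b_i(z)/z_i$ and $P_0\ge(1/z_i-1)b_i(z)$ for all $i$. A designer with enough power can replace $b_i(z)$ by $\Gamma$ here and needs no further measurement.

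The upper bounds rely on exact best responses and on detecting small changes in power. Their constants have not been optimized. The lower bounds in Theorems 2 and 3 count bits that each depend on one row. They do not cover analog measurements that mix the responses of many users, or transmitters that know their outgoing gains as in [2].

## VI. Conclusion

For myopic users and a fixed interference range, we determined up to constant factors the number of single-user bits needed to choose a proportionally fair target. First-order intervention attains this number without any reports from the users. With known direct gains, the sum rate obeys a different law for $\varepsilon\ge N^{-1/2}$. Its exact cost below that accuracy and the optimal dependence on $\Gamma$ remain open.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* If $\theta\notin[1,\Gamma]$, the answer is known, so assume $\theta\in[1,\Gamma]$. We keep the current profile $y$ in $[1-3\eta,1]^N$. Use target $z$ and rates at most $2\Gamma$. On this cube the intervention power is at most $6N\Gamma\eta=1/4$, so the budget does not bind.

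User $j$ prefers $z_j$ to every lower power. At a power $v\in[z_j,1]$, its SINR is proportional to
$$\frac{v}{a_j(v-z_j)+r_j+b_j(y)},\qquad r_j=\sum_{l\ne j}a_l|y_l-z_l|\le\frac14 .$$
The derivative in $v$ has the sign of $r_j+b_j(y)-a_jz_j$.

First set all rates to $2\Gamma$. Every sign is negative, so the users move to $z$. Next change $a_i$ to $\theta/z_i\le2\Gamma$. The other users stay, and now $r_i=0$. User $i$ moves to $1$ if $b_i(z)>\theta$ and stays if $b_i(z)<\theta$. In a tie it remains in $[z_i,1]$. The aggregate receive power changes exactly when user $i$ moves. ∎

*Proof of Lemma 2.* For $0\le t\le N$, put
$$z^\circ=(1-2\eta)\mathbf 1,\qquad w^t=(w_1,\dots,w_t,0,\dots,0),\qquad z^t=(1-\eta)z^\circ+\eta w^t .$$
Then $z^\circ,z^t\in\mathcal Z$. Let $F_{it}=\sum_{j=0}^t\pi_{ij}(w)$, $\lambda_i=(1-\eta)b_i(z^\circ)$, and $\mu_i=b_i(z^N)$. Since $b_i$ is affine,
$$b_i(z^t)=\lambda_i+F_{it}(\mu_i-\lambda_i),\qquad \mu_i-\lambda_i=\eta\,b_i(w)\ge\eta. \tag{2}$$
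Set $\zeta=\delta/(2N^2k)$. Bisection gives estimates $\hat\lambda_i,\hat\mu_i$ with errors at most $\zeta\eta$, using $O(\log(N\Gamma k/\delta))$ tests per user.

For each user, draw $k$ independent uniform numbers $u\in[0,1]$. The least $t$ with $F_{it}>u$ has law $\pi_i(w)$. By (2), the test
$$\big(i,\ z^t,\ (1-u)\hat\lambda_i+u\hat\mu_i\big)$$
correctly compares $F_{it}$ with $u$ whenever $|F_{it}-u|>\zeta$. This condition holds for all users, all their draws, and all $t<N$ with probability at least $1-2N^2k\zeta=1-\delta$.

Locate the $k$ numbers together by recursively halving the range $\{0,\dots,N\}$. If a subrange holds $m$ of them, binary search in their sorted list splits them between its halves with $\lceil\log_2(m+1)\rceil\le2\log_2(m+1)$ tests. There are at most $2^l$ subranges at depth $l$. By concavity, the total is at most
$$2\sum_{l:\,2^l\le N}2^l\log_2(1+k/2^l).$$
If $k\le N$, the terms with $2^l\le k$ sum to $O(k)$, and each of the remaining $O(1+\log(N/k))$ terms is $O(k)$. If $k>N$, the sum is $O(N\log(1+k/N))$. In both cases it is $O(\Psi(k))$. The indices are returned in the order in which the numbers were drawn. ∎

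We also record the broadcast cost, with only changed parameters announced. Process all users together, depth by depth, and by increasing $t$ within each depth. Consecutive profiles $z^t$ differ in one coordinate, so a batch needs $O(N\log N)$ changes of target coordinates. Each test needs $O(1)$ changes of rates. Thus the number of reals broadcast obeys the same bound as the total number of tests.

## Appendix B. Proof of Theorem 1

For $x\le0$, let $\Phi(x)=\sum_i(\ln b_i(e^x)-x_i)$. This function is convex, and $L(e^x)=\Phi(x)-\min\Phi$. Its partial derivatives are $\partial_j\Phi(x)=\sum_i\pi_{ij}(e^x)-1$. We first analyze Algorithm 1 with exact batches.

**1) The box.** Put $q_j=\sum_i\pi_{ij}(\mathbf 1)$ and $m_j=\max\{1,q_j\}$. Since $1\le b_i(\mathbf 1)/b_i(e^x)\le\Gamma$,
$$q_je^{x_j}\le\partial_j\Phi(x)+1\le\Gamma q_je^{x_j}. \tag{3}$$
At a minimizer $x^*$, we have $\partial_j\Phi\le0$, with equality if $x_j^*<0$. Hence $1/(\Gamma m_j)\le e^{x^*_j}\le1/m_j$. Move $x^*$ into $X$ one coordinate at a time.

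If coordinate $j$ must be raised, then $\hat m_j<m_j/2$. Thus $m_j=q_j$ and $\hat q_j<q_j/2$. Integrating (3) shows that $\Phi$ increases by at most $q_j/2\le2(\hat q_j-q_j)^2/m_j$.

If it must be lowered, then $\hat q_j>2m_j$. Since $\partial_j\Phi\ge-1$, the increase is at most
$$\ln\frac{\hat q_j}{2m_j}\le\frac{\hat q_j-m_j}{m_j}\le\frac{(\hat q_j-q_j)^2}{m_j}.$$
The estimate $\hat q_j$ is unbiased and has variance at most $q_j/k$. Therefore
$$\mathbb E\big[\min_X\Phi-\min\Phi\big]\le2N/k\le\varepsilon N/40. \tag{4}$$

**2) The sampled quadratic model.** Fix the past, the current point $x$, and $k=k_t$. Let $\nabla=\nabla\Phi(x)$ and
$$Q(\Delta)=\sum_i\operatorname{Var}_{J\sim\pi_i(e^x)}(\Delta_J)=\Delta^{\mathsf T}H\Delta,$$
where $H$ is the Hessian of $\Phi$ at $x$. Along a step with $\|\Delta\|_\infty\le1/4$, each probability $\pi_{ij}$ changes by a factor in $[1/2,2]$. So does each variance, because a variance is the minimum mean squared distance from a constant. Taylor's formula gives
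$$\langle\nabla,\Delta\rangle+\tfrac14Q(\Delta)\le\Phi(x+\Delta)-\Phi(x)\le\langle\nabla,\Delta\rangle+Q(\Delta). \tag{5}$$
Write $\ell_r(\Delta)=\Delta_{J_r}-\Delta_{J'_r}$, and define
$$\langle\hat\nabla,\Delta\rangle=\frac1k\sum_r\Delta_{J_r}-\sum_j\Delta_j,\qquad\hat Q=\frac1{2k}\sum_r\ell_r^2 .$$
These are unbiased estimates of $\nabla$ and $Q$. The algorithm minimizes $\langle\hat\nabla,\Delta\rangle+6\hat Q(\Delta)$. Put $\chi=\nabla-\hat\nabla$. With suprema taken over $\|\Delta\|_\infty\le1/4$, we claim that
$$\mathbb E\sup\big[\langle\chi,\Delta\rangle+Q-6\hat Q\big]\le3N/k. \tag{6}$$
We bound separately the two parts $\langle\chi,\Delta\rangle-Q$ and $2(Q-3\hat Q)$.

The vector $\chi$ has mean zero and covariance $H/k$, so it lies in the range of $H$ almost surely. With $H^+$ the pseudoinverse,
$$\mathbb E\sup[\langle\chi,\Delta\rangle-Q]\le\tfrac14\mathbb E\,\chi^{\mathsf T}H^+\chi\le N/(4k).$$

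For the second part, take independent copies $\tilde\ell_r$ of the $\ell_r$ and independent uniform signs $\sigma_r$. Jensen's inequality, followed by exchanging $\ell_r$ with $\tilde\ell_r$ according to the signs, gives
$$\begin{aligned}
\mathbb E\sup[Q-3\hat Q]&\le\frac1{2k}\mathbb E\sup\sum_r\big[2\sigma_r(\tilde\ell_r^2-\ell_r^2)-\tilde\ell_r^2-\ell_r^2\big]\\
&\le\frac1k\mathbb E\sup\sum_r\big[2\sigma_r\ell_r^2-\ell_r^2\big].
\end{aligned}$$
For any bounded functions $F,\varphi$ and a uniform sign $\sigma$,
$$\mathbb E\sup(F+\sigma\varphi)=\tfrac12\sup_{\Delta,\Delta'}\big[F(\Delta)+F(\Delta')+|\varphi(\Delta)-\varphi(\Delta')|\big].$$
We have $|\ell_r|\le1/2$, and squaring is $1$-Lipschitz on $[-1/2,1/2]$. The identity therefore lets us replace $2\sigma_r\ell_r^2$ by $2\sigma_r\ell_r$, one $r$ at a time, without decreasing the expectation.

The vectors $(\ell_r(\Delta))_r$ lie in a subspace of dimension at most $N$. If $\Pi$ is the orthogonal projection onto it, then $\sum_r(2\sigma_r\ell_r-\ell_r^2)\le\|\Pi\sigma\|^2$, whose mean is at most $N$. Hence $\mathbb E\sup[Q-3\hat Q]\le N/k$, and (6) follows.

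**3) Convergence.** Let $x^\circ$ minimize $\Phi$ on $X$, and put $\Delta^\circ=(x^\circ-x)/(4D)$. The sides of $X$ have length at most $D$, so $\Delta^\circ$ and $\Delta^\circ/24$ are feasible steps. Compare the chosen step $\hat\Delta$ with $\Delta^\circ/24$. By (5), (6), and convexity,
$$\begin{aligned}
\mathbb E\,\Phi(x+\hat\Delta)-\Phi(x)&\le\frac1{24}\Big[\langle\nabla,\Delta^\circ\rangle+\tfrac14Q(\Delta^\circ)\Big]+\frac{3N}{k_t}\\
&\le-2\tau\big[\Phi(x)-\Phi(x^\circ)\big]+\tau N\delta_t .
\end{aligned}$$
At the lowest corner of $X$, the gap $\Phi(x)-\Phi(x^\circ)$ is at most $ND$, because $\partial_j\Phi\ge-1$. By induction, the expected gap after $t$ iterations is at most $N\delta_t$. Together with (4), this bounds the expected final loss by $\varepsilon N/20$. The loss therefore exceeds $\varepsilon N$ with probability at most $0.05$.

**4) The number of tests.** There are $T=O(D\log(D/\varepsilon))$ iterations, with $k_t=O(D\varepsilon^{-1}(1-\tau)^{T-t})$. The total number of draws per user is $K=O(D^2/\varepsilon)$.

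Suppose that $1/\varepsilon\le N$. Apply Lemma 2 to each batch with $\delta=0.01/(T+1)$. For $0<r\le1$,
$$\Psi(r/\varepsilon)\le r\big(1+\ln(1/r)\big)\Psi(1/\varepsilon)\le2\sqrt r\,\Psi(1/\varepsilon).$$
Since $\Psi(k)/k$ is decreasing, the $\Psi$ terms sum to $O(D^2\Psi(1/\varepsilon))$ per user. The logarithmic terms sum to $O(T\log(N\Gamma/\varepsilon))$. This is $O(D^3\Psi(1/\varepsilon))$, because $\log(2/\varepsilon)\log(N/\varepsilon)=O(\Psi(1/\varepsilon))$.

Suppose that $1/\varepsilon>N$. Take one batch of size $\lceil4\Gamma K\rceil$ at $\mathbf 1$, with $\delta=0.01$. When a draw from $\pi_i(w)$ is needed, read unused draws of user $i$, accepting an index $j$ with probability $w_j$. The accepted index has law $\pi_i(w)$. Each trial succeeds with conditional probability $b_i(w)/b_i(\mathbf 1)\ge1/\Gamma$. By the Chernoff bound, some user runs out of draws with probability at most $Ne^{-K}<0.01$, since $K\ge80N$. The cost is $O(D\,\Psi(1/\varepsilon))$ tests per user.

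In both cases the total failure probability is below $0.1$. The bounds on steps and broadcasts follow from Appendix A. ∎

## Appendix C. Proof of Theorem 2

**1) The networks.** Choose $A\le N/4$, and let every noise term be $1$. There are $A$ *sources*, which receive no interference. Each source $j$ interferes with two users of its own, for which $b=1+z_j$. There are also $A$ *victims*. Victim $i$ receives gains $g_i\in\mathbb R_+^A$ from the sources, with $\|g_i\|_1\le1$. All other cross gains vanish, so every $b_i$ lies in $[1,2]$. Write $G=(g_1,\dots,g_A)$ and $C_j=\sum_ig_{ij}$. From now on, $i$ ranges over victims and $j$ over sources.

Fix a positive profile $z$ and put
$$\omega_j=\frac2{1+z_j}+\sum_i\frac{g_{ij}}{b_i(z)}\ge1 .$$
Changing every source power to $1/\omega_j$ is feasible. By concavity of the logarithm, it increases the sum of $\ln b$ over all users by at most $\sum_j(1-z_j\omega_j)$. Hence
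$$L(z)\ge\sum_j\big[z_j\omega_j-1-\ln(z_j\omega_j)\big].$$
Let primes refer to a second network $G'$ at the same profile. For positive $t,\omega,\omega'$, minimizing over $t$ gives
$$t(\omega+\omega')-2-\ln(t^2\omega\omega')\ge\ln\frac{(\omega+\omega')^2}{4\omega\omega'}\ge\Big(\frac{\omega-\omega'}{\omega+\omega'}\Big)^2 .$$
Put $v_i=g_i/b_i(z)-g_i'/b_i'(z)$ and $y_j=4+C_j+C'_j\ge\omega_j+\omega_j'$. We obtain
$$L(z)+L'(z)\ge\sum_j\frac1{y_j^2}\Big(\sum_iv_{ij}\Big)^2. \tag{7}$$
This also holds if $z$ has a zero coordinate, since the loss is then infinite.

**2) Two networks with the same transcript.** Draw the victims' rows independently from a distribution to be specified. Given a protocol using at most $B$ bits, fix its randomness so that it succeeds with probability at least $0.9$ over $G$. Let $\mathcal T$ be its transcript, which determines the output $z$.

Draw $G'$ from the conditional law of $G$ given $\mathcal T$, conditionally independently of $G$. Then
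$$\Pr(L+L'\le2\varepsilon N)\ge0.8. \tag{8}$$
There are at most $2^B$ transcripts. Conditioning on one multiplies any probability by at most the reciprocal of that transcript's probability. Summing over transcripts gives, for any measurable family of sets $\mathcal S(g)$,
$$\Pr\big(G'\in\mathcal S(G)\big)\le2^B\sup_g\Pr\big(G\in\mathcal S(g)\big). \tag{9}$$

Each answer restricts only one row, so the rows remain independent given $\mathcal T$. We may therefore exchange $g_i$ with $g_i'$ by independent fair coins without changing the joint law. An exchange reverses the sign of $v_i$. It preserves every $y_j$ and also
$$W=\sum_{i,j}v_{ij}^2/y_j^2 .$$
Over these coins, the right side of (7) has mean $W$. Expanding the square and using the Cauchy–Schwarz inequality shows that its second moment is at most $3W^2$. By the Paley–Zygmund inequality, it is at least $W/10$ with probability at least $0.27$. Since $0.27\cdot\frac34>0.2$, comparison with (8) shows that, for any number $W_0$,
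$$\Pr(W\ge W_0)\ge\tfrac34\quad\Longrightarrow\quad W_0\le20\varepsilon N. \tag{10}$$

**3) Sparse rows.** Let $A=ds$, and divide the sources into $d$ groups of size $s$. Each victim independently chooses one uniform source from each group and receives gain $1/d$ from it. There are $n=Ad$ choices. Let $M$ be the number on which $G$ and $G'$ agree. By (9) and a union bound over sets of choices,
$$\Pr(M\ge\kappa n)\le2^{B+n}s^{-\kappa n}\qquad(0<\kappa<1). \tag{11}$$
Suppose that $s\ge256$ and $B\le\frac n4\log_2s$. With probability at least $1-2^{-n}$, the set $I=\{(i,j):g_{ij}>0=g'_{ij}\}$ has at least $n/2$ elements. On $I$ we have $v_{ij}\ge1/(2d)$.

Also, $\mathbb EC_j=1$ and $\mathbb EC_jC_j'\le\mathbb EC_j^2\le2$. Thus the sum $\sum_Iy_j\le d\sum_jC_jy_j$ has mean at most $8n$, and it is at most $80n$ with probability at least $0.9$. When both events hold, Jensen's inequality gives
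$$W\ge\frac1{4d^2}\sum_Iy_j^{-2}\ge\frac{(n/2)^3}{4d^2(80n)^2}=\Omega(A/d).$$
Take $d=\lfloor c\min\{N,1/\varepsilon\}\rfloor$ and $s=\lfloor N/(4d)\rfloor$, where $c>0$ is a small absolute constant. For suitable $N_0$ and $\varepsilon_0$, we have $d\ge1$, $s\ge256$, and $A\ge N/8$. If $c$ is small enough, the last display contradicts (10). Therefore
$$B>\frac{Ad}4\log_2s=\Omega\big(N\,\Psi(\min\{N,1/\varepsilon\})\big). \tag{12}$$

**4) Dense rows.** Let $A=2\lfloor N/8\rfloor$. Form each row from $A/2$ pairs $(\cos\phi,\sin\phi)/A$, where all $n=A^2/2$ angles are independent and uniform on $[0,1]$. Then $y_j\le6$.

All rows have the same Euclidean norm, so
$$\|v_i\|^2=\Big(\frac1{b_i}-\frac1{b_i'}\Big)^2\|g_i\|^2+\frac{\|g_i-g_i'\|^2}{b_ib_i'}\ge\frac14\|g_i-g_i'\|^2 .$$
On this arc, a chord is at least half as long as the difference of its angles. Writing $\phi,\phi'$ for the vectors of angles, we get $W\ge\|\phi-\phi'\|^2/(576A^2)$.

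A ball of radius $\rho\sqrt n$ in $\mathbb R^n$ has volume at most $(2\pi e\rho^2)^{n/2}\le(5\rho)^n$. Take $\rho=2^{-B/n}/20$. By (9), we have $\|\phi-\phi'\|\ge\rho\sqrt n$ with probability at least $3/4$. Then (10) gives $\rho^2/1152\le20\varepsilon N$, and so
$$B\ge\frac n2\log_2\frac{c_1}{\varepsilon N}$$
for an absolute constant $c_1\in(0,1/2)$.

If $\varepsilon N\le c_1^2$, this is $\Omega(N\Psi(1/\varepsilon))$. Otherwise $\Psi(1/\varepsilon)=O(\Psi(\min\{N,1/\varepsilon\}))$, and (12) suffices. ∎

## Appendix D. Proof of Theorem 3

**1) Upper bound.** Take one batch $(J_{ir})$ of size $k=\lceil32\Gamma^2/\varepsilon^2\rceil$ at $\mathbf 1$, with $\delta=0.01$. This costs $O(N\Psi(k))$ tests. With $z_0=1$, define for every user
$$\tilde b_i(z)=\frac{b_i(\mathbf 1)}k\sum_{r=1}^kz_{J_{ir}} .$$
For an exact batch, this is an unbiased estimate of $b_i(z)$. By convexity, the maximum of $\sum_i|\tilde b_i(z)-b_i(z)|$ equals the maximum of $\sum_i\sigma_i(\tilde b_i(z)-b_i(z))$ over $z\in\{0,1\}^N$ and $\sigma\in\{\pm1\}^N$. By Hoeffding's inequality, it exceeds $\varepsilon N/4$ with probability at most
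$$4^N\exp\big(-Nk\varepsilon^2/(8\Gamma^2)\big)<0.01 .$$
By (2), the designer knows $b_i(\mathbf 1)$ to within $2\zeta\le\varepsilon/4$. Substitute this estimate in $\tilde b_i$, and raise values below $1$ to $1$.

For every $a\ge0$, the function $\ln(1+a/b)$ is $1$-Lipschitz in $b\ge1$. The resulting estimate of $U_{\rm SR}$ therefore has error at most $\varepsilon N/2$ at every profile. Its maximizer has loss at most $\varepsilon N$. This proves (a).

**2) Networks for the lower bound.** Use the sources, victims, and sparse rows of Appendix C, with $s$ even. All other users are now isolated. Pair the sources within each group. Paired sources have cross gain $3$ in both directions. Set $\beta=3$ for sources and $\beta=1/5$ for everyone else. Condition (1) holds with $\Gamma=4$.

Users other than sources cause no interference, so we may put them at full power. We omit the constant rates of the isolated users from $U_{\rm SR}$.

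For a pair $\{a,a'\}$ with $t=z_a+z_{a'}$, the two rates sum to
$$V=\ln\frac{(1+3t)^2}{1+3t+9z_az_{a'}}\le\ln4-\frac{|t-1|}6. \tag{13}$$
Indeed, if $t\le1$, then $V\le\ln(1+3t)\le\ln4-\frac34(1-t)$. If $t=1+r>1$, then $z_az_{a'}\ge r$, and
$$\frac{e^V}4\le\frac{(4+3r)^2}{16(1+3r)}\le1-\frac{15r}{64}.$$
Equality holds in (13) when one source is at full power and the other is off.

A victim has rate $R(b)=\ln(1+1/(5b))$. For $b\ge1$, we have $|R'|\le1/6$ and $0\le R''\le1$. Also, $R'(3/2)\le-1/13$. Define
$$\bar b=1+\frac1A\sum_jz_j,\qquad Y=\sum_i(b_i-\bar b)=\sum_j(C_j-1)z_j,\qquad S=\sum_i(b_i-\bar b)^2 .$$
Put $U_0=\frac A2\ln4+AR(3/2)$. Since $A|\bar b-3/2|\le\sum_{\rm pairs}|t-1|$, inequality (13) gives $\sum_{\rm pairs}V+AR(\bar b)\le U_0$. Expanding $R$ around $\bar b$ yields
$$U_{\rm SR}(z)\le U_0+|Y|+S. \tag{14}$$

**3) The optimum.** In each pair, switch on only a source with the smaller column sum, at full power. Let $Z=\sum_{\rm pairs}|C_a-C_{a'}|$. Since $\sum_jC_j=A$, this profile has $\bar b=3/2$ and $Y=-Z/2$. Convexity of $R$ gives $\max U_{\rm SR}\ge U_0+Z/26$.

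The variable $d(C_a-C_{a'})$ is a sum of $A$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $2/s$. Its second moment is $2d$, and its fourth moment is at most $14d^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt d/2$. Hence $\mathbb EZ\ge A/(4\sqrt d)$.

Changing one choice changes $Z$ by at most $2/d$, so the Efron–Stein inequality gives $\operatorname{Var}Z\le2A/d$. For $A\ge512$, Chebyshev's inequality shows that, with probability at least $3/4$,
$$\max U_{\rm SR}\ge U_0+\frac A{208\sqrt d}. \tag{15}$$

**4) The output.** For fixed $z$, the variable $b_i-\bar b$ is a centered average of $d$ independent variables in $[0,1]$. Hoeffding's lemma gives $\mathbb Ee^{t(b_i-\bar b)}\le e^{t^2/(8d)}$. Averaging over a centered Gaussian $t$ of variance $2d$ gives $\mathbb Ee^{d(b_i-\bar b)^2}\le\sqrt2$. The function $S$ is convex in $z$, so its maximum occurs at one of $2^A$ vertices. Thus
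$$\mathbb E\max_zS\le\frac1d\ln\big(2^A2^{A/2}\big)\le\frac{2A}d .$$

Now let $z$ be the output of a deterministic $B$-bit protocol, with $\mathcal T$, $G'$, and $M$ as in Appendix C. Conditional independence of the rows gives $\operatorname{Var}(Y\mid\mathcal T)\le\mathbb E[S\mid\mathcal T]$. Variances add over rows both before and after conditioning. The law of total variance therefore gives
$$\mathbb E\big\|\mathbb E[C\mid\mathcal T]-\mathbf 1\big\|^2=\sum_i\mathbb E\big\|\mathbb E[g_i\mid\mathcal T]-\mathbb Eg_i\big\|^2\le\sum_i\mathbb E\langle g_i,g_i'\rangle=\frac{\mathbb EM}{d^2}.$$
Since $\sum_jz_j^2\le A$, it follows that $\mathbb EY^2\le2A/d+A\,\mathbb EM/d^2$.

Fix a small $\kappa>0$, and suppose that $s\ge2^{4/\kappa}$ and $B\le\frac{\kappa n}2\log_2s$. By (11), $\Pr(M\ge\kappa n)\le2^{-n}\le\kappa$, so $\mathbb EM\le2\kappa n$. Therefore
$$\mathbb E(|Y|+S)\le\frac A{\sqrt d}\Big(\sqrt{2/A+2\kappa}+\frac2{\sqrt d}\Big)\le\frac A{2000\sqrt d}$$
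if $\kappa$ is small enough and $d$ is large enough. By Markov's inequality, $|Y|+S\le A/(500\sqrt d)$ with probability at least $3/4$. By (14) and (15), the loss is at least $A/(400\sqrt d)$ with probability at least $1/2$.

Choose $d=\lfloor c/\varepsilon^2\rfloor$ and $s=2\lfloor N/(8d)\rfloor$. Since $\varepsilon^{-2}\le N$, a small absolute constant $c$ ensures that $s\ge2^{4/\kappa}$, $A\ge N/8$, and $A/(400\sqrt d)>\varepsilon N$. A small $\varepsilon_0$ then ensures that $d$ is large enough. After fixing its randomness, a protocol with accuracy $\varepsilon$ must have
$$B>\frac{\kappa Ad}2\log_2s=\Omega\big(N\,\Psi(1/\varepsilon^2)\big).$$
This proves (b). ∎

## Appendix E. Proof of Theorem 4

Use the networks of Appendix C with $A=\lfloor N/4\rfloor$. Give all victims the same row $\xi/A$, where $\xi$ is uniform on $[0,1]^A$. Fix the protocol's randomness so that it succeeds with probability at least $0.9$.

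In each step, the users' responses depend on $\xi$ only through its inner product with the previous source powers. Reveal these inner products to the designer, together with the inner product at the output $z$. If there are fewer than $N/10$ steps and $N$ is large, at most $A/2$ linear measurements are revealed.

Each measurement direction is determined by the earlier answers. By induction and Fubini's theorem, the conditional law of $\xi$ is uniform on
$$\mathcal K=[0,1]^A\cap(\xi+\mathcal V),$$
where $\mathcal V$ is the orthogonal complement of the directions. Its dimension is $m\ge A/2$.

Let $\xi'$ be a conditionally independent copy of $\xi$. Then (8) holds. The two networks have equal values of $b_i(z)$, and $y_j\le6$, so (7) gives
$$L+L'\ge\|\xi-\xi'\|^2/144. \tag{16}$$

Vaaler's theorem [12] states that the intersection of $[-1/2,1/2]^A$ with any $m$-dimensional linear subspace has $m$-dimensional volume at least $1$. Put $r_j=2\min\{\xi_j,1-\xi_j\}\le1$. The box centered at $\xi$ with sides $r_j$ lies in $[0,1]^A$. The diagonal map with entries $r_j$ multiplies $m$-dimensional volumes by at least $\prod_jr_j$. Applying Vaaler's theorem to the preimage of $\mathcal V$ under this map gives $\operatorname{vol}_m\mathcal K\ge\prod_jr_j$.

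Each $r_j$ is uniform on $[0,1]$, so $\mathbb E\sum_j\ln(1/r_j)=A$. With probability at least $1/2$, we therefore have $\operatorname{vol}_m\mathcal K\ge e^{-2A}\ge e^{-4m}$. On this event, with $\rho=e^{-4}/10$,
$$\Pr\big(\|\xi-\xi'\|\le\rho\sqrt m\ \big|\ \xi\big)\le(5\rho e^4)^m\le\tfrac12 .$$
By (16), $L+L'\ge\rho^2A/288$ with probability at least $1/4$. For sufficiently small $\varepsilon_0$, this contradicts (8). ∎
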